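# Worst-Case Accuracy of Selectivity Estimation by Discrete Information Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Gheche, Chierchia and Pesquet proposed to reconcile inconsistent selectivity estimates by minimizing a φ-divergence in both of its arguments, and observed a small maximum quotient error on a test problem. We determine how far this observation can be turned into a guarantee. We consider the selectivities of n predicates and of all their pairs, which may be arbitrarily small. We assume that φ has a continuous positive second derivative, and we allow the hyperparameters to be tuned optimally for each input. Data that are consistent up to a factor $1+n^{-cn^2}$ can then produce an error $n^{\Theta(n)}$ for the Kullback-Leibler and Jeffreys divergences. For large n, they can produce an arbitrarily large error for the Hellinger, chi-square and $\mathrm I_\alpha$ divergences. This threshold is sharp up to the absolute constant c. Above it, we find the order of the logarithm of the worst-case error for the first two divergences. The proof also shows that the largest facet coefficients of the correlation polytope have size $n^{\Theta(n^2)}$.

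## 1 Introduction

Query optimizers rely on selectivities, which are the proportions of tuples satisfying given conjunctions of predicates. Markl *et al.* [2] proposed to combine the available selectivities by entropy maximization. Since these values are only estimates, they may be compatible with no probability distribution, and they must then be corrected. A standard measure of the correction is the largest factor by which a value changes, because errors of this kind control the cost of the selected plan [3].

### 1.1 Divergence-based estimation

Moerkotte *et al.* [4] corrected the data by minimizing quotient functions. El Gheche, Chierchia and Pesquet [1] computed the proximity operators of two-variable φ-divergences and derived from them a joint estimator of the distribution and of the corrected data. After tuning, their estimator obtained maximum quotients between 2.23 and 2.44 on a test problem. The two-step method of [4] obtained 2.45, and divergences with a fixed second argument obtained between 2.95 and 89.02.

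Later formulas for the proximity operators of perspective functions [5, 6] concern the computation of such estimators. We know of no worst-case analysis of their accuracy.

### 1.2 Related conditioning results

Weighted least-squares projections admit bounds that do not depend on the weights [7]. These bounds are governed by sign-preserving decompositions into circuits [8], an idea that we use in Proposition 3.1.

Building on Håstad [9], Alon and Vũ [10] constructed binary matrices with very large inverses. These yield 0/1-polytopes with large facet coefficients [11], and lower bounds on the parameters of maximum-entropy distributions [12]. Those polytopes are built for the purpose, whereas selectivity estimation prescribes the correlation polytope. The closest precedent for our Lemma 3.4 is Podolskii's bound $n^{\Omega(n^2)}$ on the weights of quadratic threshold functions [13]. Our construction also uses the matrices of [10], but it must produce a quadratic that is nonnegative on the whole cube.

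### 1.3 Contributions

Let $W_\varphi(n,\rho)$ be the worst error of the optimally tuned estimator of [1], over all single and pairwise data that can be corrected within a factor ρ. Under the assumptions of Section 2.2, we prove the following for an absolute constant $c>0$.

- As $n\to\infty$, $W_\varphi(n,1+n^{-2n^2})\to1$, whereas $W_\varphi(n,1+n^{-cn^2})\to+\infty$.
- For large n and $\rho\ge1+n^{-cn^2}$, $W_\varphi(n,\rho)$ is finite if and only if φ′ maps onto ℝ.
- In the same range, the Kullback-Leibler and Jeffreys divergences satisfy
$$\ln W_\varphi(n,\rho)=\Theta\big(n\ln(n\rho)+n^2\min\{1,\rho-1\}\big).$$

By comparison, the error of the two-step method is at most $1+n^2(\rho-1)$. Our lower bounds use selectivities of very different magnitudes, and they make no claim about typical databases.

### 1.4 Organization

Section 2 defines the estimator. Section 3 proves the general bounds, and Section 4 specializes them to the usual divergences. Section 5 derives the result on facets. Section 6 compares the estimator with two others, and Section 7 concludes.

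### 1.5 Notation

An *atom* is a subset T of $[n]=\{1,\dots,n\}$, identified with a point of $\{0,1\}^n$. The unit mass at T is $\delta_T$. A *statistic* is a subset S of size one or two, and there are $P=n(n+1)/2$ of them. A *quadratic* is a function
$$f(T)=f(\varnothing)+\sum_{S\subset T}g_S ,$$
where S ranges over statistics. We abbreviate its coefficients as $g_i$ and $g_{ij}$. The sum of the absolute values of all coefficients, including the constant, is $\|f\|_1$. For a measure ν on atoms, $\langle\nu,f\rangle=\sum_T\nu_Tf(T)$.

## 2 Problem formulation

### 2.1 Selectivity estimation

Let Δ be the set of probability distributions on atoms. For $x\in\Delta$, $x_T$ is the proportion of tuples that satisfy exactly the predicates in T. The selectivities are $(Ax)_S=\sum_{T\supset S}x_T$, and $\mathcal C=A\Delta$ is the correlation polytope [14]. For data $z\in\,]0,1]^P$, set
$$Q(p,z)=\max_S\max\{p_S/z_S,\;z_S/p_S\},\qquad Q^*(z)=\min_{p\in\mathcal C}Q(p,z).$$

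The estimator of [1] is defined as follows, for a divergence D.

**Problem 2.1.** Given $\lambda>0$, $\eta\ge0$ and $k\in[1,+\infty[$,
$$\underset{x\in\Delta,\ \|y-z\|_k\le\eta}{\text{minimize}}\quad D(Ax,y)+\lambda\sum_Tx_T\ln x_T .$$

Let $Q_\varphi(z)$ be the infimum of $Q(Ax,z)$ over all $(\lambda,\eta,k)$ and all corresponding solutions. The quantity under study is
$$W_\varphi(n,\rho)=\sup\{Q_\varphi(z)\mid z\in\,]0,1]^P,\ Q^*(z)\le\rho\}.$$

### 2.2 Considered class of divergences

Throughout, φ is of class $C^2$ on $]0,+\infty[$, with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. We set
$$D(p,y)=\sum_Sy_S\,\varphi(p_S/y_S),$$
extended by lower semicontinuity to nonnegative vectors and by $+\infty$ elsewhere. This covers the five divergences tested in [1]. For $\zeta>1$, define
$$\tau(\zeta)=\min\{\varphi'(\zeta),-\varphi'(1/\zeta)\}>0 .$$

Let $p^\sharp$ be the unique minimizer of $D(\cdot,z)$ on $\mathcal C$, and let $g^\sharp_S=\varphi'(p_S^\sharp/z_S)$. These numbers are finite: if $\varphi'(0+)=-\infty$, then $p^\sharp$ is positive, because $\mathcal C$ contains a positive vector. When $\eta=0$ and $\lambda\to0$, the solutions of Problem 2.1 satisfy $Ax\to p^\sharp$. Therefore
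$$Q_\varphi(z)\le Q(p^\sharp,z),\qquad\text{and}\qquad(\forall p\in\mathcal C)\quad\langle g^\sharp,p-p^\sharp\rangle\ge0. \tag{1}$$

### 2.3 Optimality conditions

The following properties hold for every choice of the hyperparameters.

**Lemma 2.2.** *Let $(x,y)$ solve Problem 2.1, with $p=Ax$ positive.*

1. *Each $y_S$ lies between $z_S$ and $p_S$. Hence $g_S=\varphi'(p_S/y_S)$ lies between 0 and $\varphi'(p_S/z_S)$.*
2. *The vector x is positive, and $f(T)=\lambda\ln(\|x\|_\infty/x_T)$ is a nonnegative quadratic with coefficients $g_S$.*
3. *If $g_{S'}>|g_S|$, then $|y_S-z_S|\le|y_{S'}-z_{S'}|$.*

*Proof.* (1) Otherwise, projecting $y_S$ onto the interval between $z_S$ and $p_S$ would preserve feasibility and decrease the cost.

(2) The function $D(\cdot,y)$ is differentiable at p, and $t\ln t$ has slope $-\infty$ at 0. Thus x is positive, and $\sum_{S\subset T}g_S+\lambda\ln x_T$ does not depend on T.

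(3) The derivative of the cost in $y_S$ is $-\psi_S$, where $\psi_S=\int_1^{p_S/y_S}t\varphi''(t)\,dt$. If $g_S\ge0$, then $0\le\psi_S<\psi_{S'}$. If $g_S<0$, then $|\psi_S|\le|g_S|<g_{S'}\le\psi_{S'}$.

Suppose that the conclusion fails. Move $y_S$ toward $z_S$ by a small ε, and increase $y_{S'}$ by ε. By convexity of $t\mapsto t^k$, the norm $\|y-z\|_k$ does not increase. The cost changes by at most $\varepsilon(|\psi_S|-\psi_{S'})+o(\varepsilon)<0$, a contradiction. ∎

**Lemma 2.3.** *Let f be a nonnegative quadratic with coefficients $g_S$, and let i, j be distinct elements of T. Then*
$$-f(\varnothing)-g_i-g_j\le g_{ij}\le f(T)+3f(\varnothing)+\sum_{a\in T}g_a .$$

*Proof.* The first inequality is $f(\{i,j\})\ge0$. For the second, let U be a uniformly random subset of $T\setminus\{i,j\}$. Comparing coefficients gives
$$0\le2\,\mathbb Ef(U\cup\{i\})+2\,\mathbb Ef(U\cup\{j\})=f(T)+3f(\varnothing)+\sum_{a\in T}g_a-g_{ij}.\qquad∎$$

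## 3 Main result

### 3.1 A general upper bound

**Proposition 3.1.** *If $Q^*(z)\le\rho$, then $\|g^\sharp\|_\infty\le P!\,\max\{\varphi'(\rho),-\varphi'(1/\rho)\}$.*

*Proof.* Write $p^\sharp=Ax^\sharp$, and choose $\bar p\in\mathcal C$ with $Q(\bar p,z)\le\rho$. Consider the cone of vectors h such that

- each $h_S$ is zero or has the same sign as $g_S^\sharp$;
- $\langle h,A\delta_T-A\delta_{T'}\rangle\ge0$ for every T, and every T′ in the support of $x^\sharp$.

This cone is pointed, and it contains $g^\sharp$ by (1). Its constraints have entries in $\{0,\pm1\}$, so each extreme ray has an integer generator with entries bounded by $(P-1)!$. Write $g^\sharp$ as a sum of at most P nonzero vectors on extreme rays.

Each summand h satisfies $\langle h,\bar p-p^\sharp\rangle\ge0$. Hence some S has $h_S\ne0$ and $g^\sharp_S(\bar p_S-p^\sharp_S)\ge0$. For this S, $p_S^\sharp$ lies between $z_S$ and $\bar p_S$, so
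$$|h_S|\le|g_S^\sharp|\le\max\{\varphi'(\rho),-\varphi'(1/\rho)\}.$$
Since $\|h\|_\infty\le(P-1)!\,|h_S|$, summation gives the result. ∎

### 3.2 Layered data

The lower bounds use data with widely separated scales. A large coefficient $g_S$ created at one scale will force larger coefficients at smaller scales.

Fix $\rho>1$. A *design* consists of nonnegative measures $\nu_0,\dots,\nu_L$ on atoms, called *levels*, and of factors $\beta_S\in[1/\rho,\rho]$. The measure $\nu_0$ has mass one, and $\beta_S=1$ unless stated otherwise. For small $\theta>0$, define $x^\theta\in\Delta$ and $z^\theta$ by
$$x^\theta\propto\sum_{\ell=0}^L\theta^\ell\nu_\ell+e^{-1/\theta}\delta_{[n]},\qquad z^\theta_S=\beta_S(Ax^\theta)_S .$$
Then $Q^*(z^\theta)\le\rho$. In all our designs, $z^\theta\in\,]0,1]^P$ for small θ.

Let $\ell(S)$ be the first ℓ with $(A\nu_\ell)_S>0$, or $+\infty$ if there is none. The level $\ell(T)$ of an atom is the largest level of a statistic contained in it, with $\ell(\varnothing)=0$.

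While a design is being built, a predicate is *fresh* if it has not occurred in any level. Two predicates are *neighbors* if they have occurred in a common atom. A predicate i is *neutral* if it first occurs in a level equal to $\delta_{\{i\}}$. Every completed design will contain two neutral predicates o, o′ with $\ell(\{o,o'\})=+\infty$.

Fix a completed design, and suppose that $W_\varphi(n,\rho)<R<+\infty$. For each small θ, choose hyperparameters and a solution with $Q(p,z^\theta)\le R$. Define f and g as in Lemma 2.2.

Since $x_T\le p_S\le Rz_S^\theta$ for $S\subset T$, we have $x_T=O(\theta^{\ell(T)})$ at finite levels and $x_T=O(e^{-1/\theta})$ otherwise. Along a suitable sequence $\theta\to0$, the limits
$$r_S=\lim p_S/z_S^\theta\in[1/R,R],\qquad\xi_T=\lim x_T/\theta^{\ell(T)}\quad(\ell(T)<+\infty)$$
therefore exist. An atom is *active* if it has finite level and $\xi_T>0$.

The quantities f and g still depend on θ, and all statements about them concern small θ in this sequence. Put $G=g_{oo'}$. We write $X\succeq Y$, or $Y\preceq X$, when $X\ge Y-o(G)$.

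**Lemma 3.2.**

1. *If $\ell(S)=\ell<+\infty$, then $\displaystyle\sum_{T\supset S,\ \ell(T)=\ell}\xi_T=r_S\beta_S(A\nu_\ell)_S$. In particular, S lies in an active atom of level ℓ.*
2. *We have $f(\varnothing)<G\le\varphi'(R)$, and $f(T)=o(G)$ for every active T.*
3. *If $\ell(S)<+\infty$, then $g_S(r_S-1)\ge0$. If moreover $r_S\notin\,]1/\zeta,\zeta[$ with $\zeta>1$, then $|g_S|\succeq\min\{\tau(\zeta),G\}$.*

*Proof.* (1) Divide $p_S=\sum_{T\supset S}x_T$ by $\theta^\ell$ and pass to the limit.

(2) An active atom satisfies $f(T)=O(\lambda\ln(1/\theta))$. By (1), the atom $\{i\}$ is active for every neutral i. On the other hand, $f(\{o,o'\})\ge\lambda(1/\theta-O(1))$. Thus
$$G=f(\{o,o'\})-f(\{o\})-f(\{o'\})+f(\varnothing)\ge f(\varnothing)+\frac{\lambda}{2\theta}.$$
The upper bound on G follows from Lemma 2.2(1).

(3) The sign follows from Lemma 2.2(1). Whenever $|g_S|<G$, Lemma 2.2(3) gives
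$$|y_S-z^\theta_S|\le|y_{oo'}-z^\theta_{oo'}|=O(e^{-1/\theta})=o(z^\theta_S).$$
Along such θ, we have $g_S\to\varphi'(r_S)$. In all cases, therefore, $|g_S|\ge(1-o(1))\min\{\tau(\zeta),G\}$. ∎

Each lower bound will end with the following consequence of the definition of $\succeq$. For constants $N\ge2$ and $\sigma>0$,
$$G\succeq N\min\{\sigma,G\}\quad\Longrightarrow\quad\varphi'(R)\ge\liminf G\ge N\sigma. \tag{2}$$

### 3.3 Elementary constructions

In this subsection and the next, $\nu_0=\delta_\varnothing$. Then $x_\varnothing\to1$, so $f(\varnothing)=0$ and $g_a=f(\{a\})\ge0$ for every predicate a. Neutral predicates i and j satisfy $g_i=o(G)$, and $f(\{i,j\})\ge0$ gives $g_{ij}\succeq0$.

A predicate a is *σ-loaded* if $g_a\succeq\min\{\sigma,G\}$. If i is neutral, $\{a,i\}$ has finite level and $\zeta>1$, then
$$r_a\ge\zeta^2r_{ai}\quad\Longrightarrow\quad a\text{ is }\tau(\zeta)\text{-loaded}. \tag{3}$$
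Indeed, either $r_a\ge\zeta$ or $r_{ai}\le1/\zeta$. Lemma 3.2(3) applies in both cases, and $f(\{a,i\})\ge0$ gives $g_a\succeq-g_{ai}$.

The next operations append levels to a design. Their conclusions hold in any completion of it.

**Lemma 3.3.**

1. *(Seed.) Let i be neutral and a fresh. Append $\delta_{\{a,i\}}$, with $\beta_a=1/\rho$ and $\beta_{ai}=\rho$. Then a is $\tau(\rho)$-loaded.*
2. *(Link.) Let a have already occurred, and let I consist of fresh predicates. Append the levels $\delta_{\{i\}}$, $i\in I$, followed by $\sum_{i\in I}\delta_{\{a,i\}}$. Then $g_{ij}\succeq g_a$ for distinct $i,j\in I$.*
3. *(Hub.) Let I be a nonempty set of neutral predicates that are pairwise neighbors, and let b be fresh. Append $\delta_{I\cup\{b\}}$. There is a nonempty $J\subset I$ such that $g_b\succeq\sum_{i<j\in J}g_{ij}$ and, if $J\ne I$, b is $\tau(\sqrt{|I|/|J|})$-loaded.*
4. *(Sum.) Let H contain at least two predicates that have already occurred, no two of them neighbors. Suppose that any two have at most one common neighbor, and that it is neutral. End the design, using fresh o and o′, with the four levels*
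$$\delta_{\{o\}},\qquad\delta_{\{o'\}},\qquad\sum_{a\in H}(\delta_{\{a,o\}}+\delta_{\{a,o'\}}),\qquad\delta_H .$$
*Then $G\succeq\sum_{a\in H}g_a$.*

*Proof.* (1) Lemma 3.2(1) gives $r_a/\rho\ge\rho\,r_{ai}$. Apply (3).

(2) The only atom of the last appended level that contains $\{a,i\}$ is $\{a,i\}$ itself. It is therefore active, so $g_{ai}=-g_a+o(G)$. The claim follows from $f(\{a,i,j\})\ge0$.

(3) The atoms of the new level have the form $T=J\cup\{b\}$ with $J\subset I$. Choose an active one with $|J|$ maximal. By Lemma 3.2(1), J is nonempty. We have
$$g_b-\sum_{i<j\in J}g_{ij}=\sum_{i\in J}f(T\setminus\{i\})-(|J|-1)f(T)\succeq0 .$$
Lemma 3.2(1) also gives $\sum_{i\in I}r_{bi}\le|J|\,r_b$. Hence $r_b\ge(|I|/|J|)\,r_{bi}$ for some i, and (3) applies.

(4) For $a\in H$, the atoms $\{a,o\}$ and $\{a,o'\}$ are active, since neither lies in a larger atom of its level. Thus $g_{ao}$ and $g_{ao'}$ both equal $-g_a+o(G)$.

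An atom T of the last level contains at least two elements of H. Its other elements are common neighbors of these two, so they are among o, o′ and at most one earlier neutral predicate. No two of these three are neighbors. Hence T has at most one element i outside H, and i is neutral.

Since $g_a\ge0$ and $g_a+g_{ai}\succeq0$, every active T of this level satisfies $\sum_{a<b\in T\cap H}g_{ab}\preceq0$. Sum these inequalities with weights $\xi_T$. By Lemma 3.2(1) and (3),
$$\sum_{a<b\in H}g_{ab}\le\sum_{a<b\in H}r_{ab}\,g_{ab}\preceq0 .$$
Finally,
$$0\le f(H\cup\{o,o'\})=G-\sum_{a\in H}g_a+\sum_{a<b\in H}g_{ab}+o(G).\qquad∎$$

### 3.4 Amplification

The amplification step rests on a badly conditioned face of the correlation polytope.

**Lemma 3.4.** *For every large m, there are a set $Z\subset\{0,1\}^{3m+8}$ on which no coordinate vanishes identically, two distinct pairs of coordinates $S_0,S_1$, and a number $K\in[m^{m/3},m!]$ with the following properties.*

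1. *Z is the zero set of a nonnegative quadratic E with integer coefficients, $E_{S_0}\ge1$ and $\|E\|_1\le m^{O(m^2)}$.*
2. *Every quadratic F vanishing on Z satisfies $F_{S_1}=K^{m-1}F_{S_0}$.*

*Proof.* See Appendix A. ∎

**Lemma 3.5.** *There is an absolute constant $C\ge1$ with the following property. Let m be large, let $\varepsilon=m^{-Cm^2}$, and let a be a predicate that has already occurred. One can append levels using at most $10m$ fresh predicates, including a predicate a′, such that*
$$a\text{ is }\sigma\text{-loaded}\quad\Longrightarrow\quad a'\text{ is }\min\{m^{m^2/4}\sigma,\ \tau(1+\varepsilon)\}\text{-loaded}.$$

*Proof.* Link a to two fresh predicates i, j, and append $\delta_{\{i,j\}}$. Identify $\{i,j\}$ with $S_0$, and the other coordinates of Lemma 3.4 with fresh predicates. Take one more fresh predicate s. Let V be the resulting set of $3m+9$ predicates, and let ν be the uniform probability on Z. Append the level
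$$\sum_{\omega\in Z}\nu_\omega\,\delta_{\omega\cup\{s\}},$$
and call its index ℓ. The statistics and atoms of level ℓ are contained in V. The only earlier statistics in V are $\{i\}$, $\{j\}$ and $\{i,j\}$.

Put $\Gamma=\sum_{b\in V}g_b$. Lemmas 2.3 and 3.2 give $|g_S|\preceq\Gamma$ for every statistic of level ℓ. We first prove that
$$\Gamma\succeq\min\{m^{m^2/4}\sigma,\ \tau(1+\varepsilon),\ G\}. \tag{4}$$
If $|r_S-1|>\varepsilon$ for some S of level ℓ, this follows from Lemma 3.2(3). Assume now that $|r_S-1|\le\varepsilon$ for all these S.

*Step 1: comparison of moments.* Define a measure ξ′ on $\{0,1\}^{3m+8}$ by $\xi'_\omega=\xi_{\omega\cup\{s\}}$ if this atom has level ℓ, and $\xi'_\omega=0$ otherwise. Apply Lemma 3.2(1) to $\{s\}$ and to the pairs containing s. It shows that the moments of ξ′ and ν of degree at most one differ by at most ε.

For $b\in V\setminus\{i,j,s\}$, the atoms of level ℓ that contain b but not s have ξ-mass at most $|r_b-r_{bs}|\le2\varepsilon$. Hence the moments of ξ′ and ν on a pair of level ℓ differ by at most 3ε. On a pair of larger level, both moments vanish.

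The only remaining pair is $S_0$. Since $\langle\nu,E\rangle=0\le\langle\xi',E\rangle$ and $E_{S_0}\ge1$, we get the one-sided bound
$$\langle\nu-\xi',\omega_i\omega_j\rangle\le3\varepsilon\|E\|_1 .$$

*Step 2: approximate vanishing on Z.* Define the quadratic
$$F(\omega)=\sum_{S\subset\omega\cup\{s\},\ \ell(S)\le\ell}g_S .$$
It equals $f(\omega\cup\{s\})$ whenever this atom has level ℓ. Thus $F\ge0$ on Z, and $\langle\xi',F\rangle=o(G)$. Since $F_{S_0}=g_{ij}\succeq0$, Step 1 yields
$$\langle\nu,F\rangle\preceq3\varepsilon\|E\|_1\|F\|_1. \tag{5}$$

*Step 3: use of the face.* Let $d=O(m^2)$ be the dimension of the space of quadratics. By Lemma 3.4(2), the functional $F\mapsto F_{S_1}-K^{m-1}F_{S_0}$ is a combination of at most d linearly independent evaluations at points of Z. These evaluations have binary coordinates, so Cramer's rule bounds the coefficients of the combination by $d!\,K^{m-1}$.

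Since $F\ge0$ on Z and $|Z|\le2^{3m+8}$, it follows that
$$|F_{S_1}-K^{m-1}g_{ij}|\le m^{O(m^2)}\langle\nu,F\rangle\preceq\|F\|_1 ,$$
where the last inequality holds by (5) if C is large enough. Consequently,
$$K^{m-1}|g_{ij}|\preceq2\|F\|_1\preceq2|g_{ij}|+2|V|^2\Gamma .$$
For large m, this gives $\Gamma\succeq m^{m^2/4}g_{ij}\succeq m^{m^2/4}g_a$, which proves (4).

*Step 4: transfer to one predicate.* Link each $b\in V$ to its own pair of fresh predicates. Let I be the union of these pairs. Append $\delta_I$, and then a hub a′ on I.

If $J=I$ in Lemma 3.3(3), then $g_{a'}\succeq\Gamma$. Indeed, the pair linked to b has coefficient $\succeq g_b$, and every other pair in I has coefficient $\succeq0$. If $J\ne I$, then $|I|/|J|\ge1+1/|I|\ge(1+\varepsilon)^2$, so a′ is $\tau(1+\varepsilon)$-loaded. The conclusion holds in both cases.

The construction uses $3|V|+1\le10m$ fresh predicates. ∎

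### 3.5 Lower bounds

We can now locate the inconsistency at which the estimator breaks down.

**Theorem 3.6.** *There is an absolute constant $c>0$ such that every φ of Section 2.2 has the following properties.*

1. *$W_\varphi(n,1+n^{-2n^2})\to1$ as $n\to\infty$.*
2. *If φ′ maps onto ℝ, then $W_\varphi(n,\rho)$ is always finite. For large n and $\rho\ge1+n^{-cn^2}$,*
$$\varphi'\big(W_\varphi(n,\rho)\big)\ge\frac n{20}\,\sigma_n,\qquad\text{where }\sigma_n=\min\{\tau(n^{1/9}),\ln n\}.$$
3. *If φ′ does not map onto ℝ, then $W_\varphi(n,\rho)=+\infty$ for large n and $\rho\ge1+n^{-cn^2}$.*

*How large n must be depends only on φ.*

*Proof.* Part 1 and the finiteness in part 2 follow from (1) and Proposition 3.1, since $P!\le n^{n^2+n}$. For the lower bounds, it suffices to take $\rho=1+n^{-cn^2}$. We build a design with $\nu_0=\delta_\varnothing$.

*Reaching a constant load.* For large n, a seed gives an $e^{-X}$-loaded predicate with $X=2cn^2\ln n$.

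Suppose that some predicate is $e^{-X}$-loaded, where X exceeds a large constant $X_0=X_0(\varphi)$. Let m be the largest integer with $4Cm^2\ln m\le X$. Then $m^2\ln m\ge X/(8C)$ and $\tau(1+\varepsilon)\ge\varepsilon^2\ge e^{-X/2}$. Lemma 3.5 therefore replaces X by γX, where $\gamma=1-1/(32C)$. It uses $O(\sqrt{X/\ln X})$ predicates.

Repeat this step until $X\le X_0$. The function $X^{1/4}/\sqrt{\ln X}$ increases for large X, so the successive costs are bounded by a geometric sequence of ratio $\gamma^{1/4}$. Their sum is $O(\sqrt c\,n)$, with an absolute implied constant. For small c, we thus obtain an $e^{-X_0}$-loaded predicate a with at most $n/4$ predicates.

*Producing many loaded predicates.* Choose a prime $q\in[\sqrt n/4,\sqrt n/2]$. Link a to a set I of $q^2$ fresh predicates, identified with the plane $\mathbb F_q^2$, and append $\delta_I$. Place a hub on each of the $q^2$ nonvertical lines.

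Consider one of these hubs and its set J. If $|J|\ge\sqrt q$, the hub is $\binom{|J|}2e^{-X_0}$-loaded. Otherwise it is $\tau(q^{1/4})$-loaded. For large n, every hub is therefore $\sigma_n$-loaded.

*Conclusion.* Select the hubs b, b′ of two parallel lines, and append $\delta_{\{b,b'\}}$. Two lines meet in at most one point, so Lemma 3.3(4) applies to the set H of the remaining line hubs. We have $|H|=q^2-2\ge n/20$, and the completed design uses at most n predicates.

For every finite $R>W_\varphi(n,\rho)$, implication (2) gives
$$\varphi'(R)\ge\liminf G\ge n\sigma_n/20. \tag{6}$$
Letting R decrease to $W_\varphi(n,\rho)$ proves part 2.

The hubs b and b′ have no common neighbor, so $\{b,b'\}$ is active. By (6), both $g_b$ and $g_{b'}$ are at least $\sigma_n-o(1)$. Since $g_{bb'}\ge\varphi'(1/R)$ by Lemma 2.2(1), we obtain
$$\varphi'(1/R)\le-2\sigma_n. \tag{7}$$
If φ′ is bounded above, (6) is impossible for large n. If φ′ is bounded below but not above, then $\sigma_n\to-\varphi'(0+)$, and (7) is impossible for large n. This proves part 3. ∎

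Two simpler designs give the dependence on ρ.

**Proposition 3.7.** *Let $\rho>1$, and suppose that $W=W_\varphi(n,\rho)$ is finite. Then*
$$\varphi'(W)\ge(n-3)\,\tau(\rho)\quad(n\ge5),\qquad\varphi'(W)\ge\binom{\lfloor n/2\rfloor}2\tau\big(\min\{\rho,3/2\}\big)\quad(n\ge6).$$

*Proof.* For the first bound, take $\nu_0=\delta_\varnothing$ and attach $n-3$ seeds to one neutral predicate. Apply Lemma 3.3(4) to these seeds, and then (2).

For the second, take disjoint sets $T_1,T_2$ of size $\lfloor n/2\rfloor-1$ that avoid o and o′. Use the levels
$$\nu_0=\tfrac12(\delta_{T_1}+\delta_{T_2}),\qquad\nu_1=\delta_{\{o\}},\qquad\nu_2=\delta_{\{o'\}},$$
with $\beta_S=\beta=\min\{\rho,3/2\}$ at level zero.

The nonempty subsets of one of the two sets, say $T_1$, have total ξ-mass at most 1/2. Lemma 3.2 gives $r_S\le1/\beta$ and $-g_S\succeq\min\{\tau(\beta),G\}$ for each of the $\binom{\lfloor n/2\rfloor}2$ statistics in $T_1$. Since $f(T_1)\ge0$, we have $G>f(\varnothing)\ge-\sum_{S\subset T_1}g_S$. Apply (2). ∎

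## 4 Examples

### 4.1 Kullback-Leibler and Jeffreys divergences

These correspond to $\varphi(\zeta)=\zeta\ln\zeta-\zeta+1$ and $\varphi(\zeta)=(\zeta-1)\ln\zeta$. For them, the three lower bounds together have the right order.

**Theorem 4.1.** *For either divergence, uniformly for large n and $\rho\ge1+n^{-cn^2}$,*
$$\ln W_\varphi(n,\rho)=\Theta\big(n\ln(n\rho)+n^2\min\{1,\rho-1\}\big).$$
*Moreover, for all $n\ge2$ and $\rho\ge1$,*
$$\ln W_\varphi(n,\rho)\le2n\ln(2n\rho^2)+9P\min\{1,\rho-1\}. \tag{8}$$

*Proof.* Both functions satisfy $|\varphi'(\zeta)|\ge|\ln\zeta|$, together with

- $\varphi'(\zeta)\le2\ln\zeta$ for $\zeta\ge1$;
- $-\zeta\varphi'(\zeta)\le2(1-\zeta)$ and $\varphi(\zeta)\ge(1-\zeta)^2/2$ for $\zeta\le1$;
- $\varphi(\zeta)\le(\rho-1)^2$ for $\zeta\in[1/\rho,\rho]$.

In particular, $\tau(\zeta)\ge\ln\zeta$. The lower bound thus follows from Theorem 3.6(2) and Proposition 3.7.

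To prove (8), let $\bar p\in\mathcal C$ satisfy $Q(\bar p,z)\le\rho$. Write $p=p^\sharp=Ax$, $g=g^\sharp$ and $r_S=p_S/z_S>0$. By (1), the quadratic f with coefficients $g_S$ and constant $f(\varnothing)=-\langle g,p\rangle$ is nonnegative and vanishes on the support of x. The Cauchy-Schwarz inequality and $D(p,z)\le D(\bar p,z)\le P(\rho-1)^2$ give
$$f(\varnothing)\le2\sum_Sz_S(1-r_S)_+\le2\min\big\{P,\sqrt{2P\,D(p,z)}\big\}\le3P\min\{1,\rho-1\}.$$

If $x_T>0$ and $i\in T$, then $f(T)-f(T\setminus\{i\})\le0$. Summing over these T with weights $x_T$ yields
$$p_ig_i\le-\sum_{j\ne i}p_{ij}g_{ij}\le2\sum_{j\ne i}z_{ij}\le2n\rho^2z_i ,$$
because $z_{ij}\le\rho\bar p_{ij}\le\rho\bar p_i\le\rho^2z_i$. As $\varphi'(2n\rho^2)\ge1$, it follows that $r_i\le2n\rho^2$. Hence $-f(\varnothing)\le g_i\le2\ln(2n\rho^2)$.

Since p is positive, every pair lies in an atom on which f vanishes. Lemma 2.3 now gives, for every S,
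$$|\ln r_S|\le|g_S|\le3f(\varnothing)+2n\ln(2n\rho^2).$$
Together with (1), this proves (8). ∎

In particular, $W_\varphi(n,\rho)=n^{\Theta(n)}$ throughout the range $1+n^{-cn^2}\le\rho\le1+1/n$. The upper bound already holds for $p^\sharp$. Above the threshold, freeing the second argument and tuning $(\lambda,\eta,k)$ therefore improve the logarithm of the worst-case error by at most a constant factor.

### 4.2 Hellinger and $\mathrm I_\alpha$ divergences

Here $\varphi'(\zeta)=1-\zeta^{-1/2}$ and $\varphi'(\zeta)=\alpha(1-\zeta^{\alpha-1})$ with $\alpha\in\,]0,1[$, respectively. Both derivatives are bounded above, so Theorem 3.6(3) applies.

The phenomenon also occurs in small dimension. For the Hellinger divergence, $\tau(4)=1/2$ and $\varphi'<1$, so Proposition 3.7 gives $W_\varphi(5,4)=+\infty$.

### 4.3 Chi-square divergence

Here $\varphi'(\zeta)=2(\zeta-1)$ is bounded below, and Theorem 3.6(3) applies again. Of the five divergences tested in [1], only those of Section 4.1 have a finite guarantee for all n and ρ.

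## 5 Connection with the facets of the correlation polytope

Write each facet inequality of $\mathcal C$ with coprime integer coefficients, and let $M_n$ be the largest absolute value that occurs.

**Proposition 5.1.** *$M_n=n^{\Theta(n^2)}$.*

*Proof.* The polytope is full-dimensional and has binary vertices, so Cramer's rule gives $M_n\le(P+1)!$.

For the lower bound, take $m=\lfloor(n-8)/3\rfloor$, and regard the quadratic E of Lemma 3.4 as a function of n variables. It is a combination, with positive weights, of nonnegative quadratics that define facets. Each of these vanishes on Z, and one of them, F, has $F_{S_0}\ne0$. Hence
$$M_n\ge|F_{S_1}/F_{S_0}|=K^{m-1}\ge m^{m(m-1)/3}.\qquad∎$$

## 6 Comparison with other estimators

The two-step method of [4], as used in [1], minimizes the sum of the P quotients over $\mathcal C$. Its second step preserves the resulting selectivities. If $Q^*(z)\le\rho$, the optimal sum is at most $P\rho$, and each term is at least one. The error of this method is therefore at most $1+P(\rho-1)$. At $\rho=1+n^{-cn^2}$, this bound tends to one, while $W_\varphi(n,\rho)$ tends to infinity.

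The lower bounds depend on the use of a norm ball in Problem 2.1. Replace it by the box $z/\eta\le y\le\eta z$, with $\eta=Q^*(z)$. The divergence can then vanish on the feasible set, so every solution satisfies $D(Ax,y)\le\lambda n\ln2$. Its error tends to the optimum $Q^*(z)$ as $\lambda\to0$. The proximity operators of [1] apply unchanged to this variant.

The optimum for the $6\times7$ test problem of [1] can be found by hand. The fifth row of its matrix is dominated by the first, so every estimate has error at least
$$\sqrt{0.9337/0.2114}=2.1016\ldots$$
With $t=\sqrt{0.9337\cdot0.2114}$, this value is attained by
$$x=(0,\ 0.25,\ 0.3,\ 0.7465-t,\ t-0.3,\ 0.0035,\ 0).$$
The best score reported in [1], 2.23, is thus about 6% above the optimum for that instance.

## 7 Conclusion

For single and pairwise selectivities, the joint divergence estimator is accurate on all inputs only up to a relative inconsistency $n^{-\Theta(n^2)}$, even with optimal tuning. Beyond this threshold and for large n, its worst-case error is finite exactly when φ′ maps onto ℝ. We have determined the order of its logarithm for the Kullback-Leibler and Jeffreys divergences. The worst case under a prescribed lower bound on the selectivities remains open.

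## Appendix A. Proof of Lemma 3.4

Alon and Vũ [10] proved that the largest absolute value of an entry of $M^{-1}$, over invertible $M\in\{0,1\}^{m\times m}$, is $m^{(1/2+o(1))m}$. For large m, choose M, i and j with $K=|(M^{-1})_{ij}|\ge m^{m/3}$.

**A hyperplane spanned by binary vectors.** Let $e_1,e_2,\dots$ denote the standard basis vectors, and put $b=\det(M)M^{-1}e_j$. The integer vector $h=(b,-\det M,-b_i)\in\mathbb Z^{m+2}$ has entries bounded by $m!$. It is orthogonal to the rows of $[M\ \ e_j\ \ 0]$ and to $e_i+e_{m+2}$. These $m+1$ binary vectors are independent, so they span $h^\perp$. After permuting coordinates and possibly negating h, we have $h_1,h_2>0$ and $h_2/h_1=K\le m!$.

**The set Z.** Use the binary variables
$$\mu\in\{0,1\}^5,\qquad u,v\in\{0,1\}^m,\qquad w\in\{0,1\}^{m+2},\qquad t\in\{0,1\}.$$
A point belongs to Z if $\mu=e_r$ for some r, and $(u,v)$ and $(w,t)$ are chosen independently from row r of the following table. In each row, i ranges over $[m]$ unless stated otherwise.

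| r | $(u,v)$ | $(w,t)$ |
|---|---|---|
| 1 | $0$ or $(e_i,0)$ | $(w,0)$ with $\langle h,w\rangle=0$ |
| 2 | $0$ or $(0,e_i)$ | $0$, $(e_1,0)$ or $(e_2,0)$ |
| 3 | $0$ or $(e_i,0)$ | $0$ or $(0,1)$ |
| 4 | $0$ or $(e_i,e_i)$ | $0$ or $(e_1,1)$ |
| 5 | $0$ or $(e_i,e_{i+1})$, $i<m$ | $0$ or $(e_2,1)$ |

No coordinate vanishes identically on Z. For the coordinates of w, this holds because the vectors in row 1 span $h^\perp$ and h has two nonzero entries. Set $S_0=\{u_1,w_1\}$ and $S_1=\{u_m,w_1\}$.

**Proof of (2).** Let F vanish on Z. Both lists in each row contain zero. Taking mixed second differences shows that the part of F that is bilinear in $(u,v)$ and $(w,t)$ vanishes on each row. Rows 1 to 3 give
$$F_{u_iw_2}=KF_{u_iw_1},\qquad F_{v_iw_1}=F_{v_iw_2}=0,\qquad F_{u_it}=0 .$$
Rows 4 and 5 then give
$$F_{u_iw_1}=-F_{v_it},\qquad F_{u_iw_2}=-F_{v_{i+1}t}\quad(i<m).$$
Hence $F_{u_{i+1}w_1}=KF_{u_iw_1}$ for all $i<m$, which proves (2).

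**Proof of (1).** Let $E_0$ be the sum of

- $(\sum_r\mu_r-1)^2$;
- all products $u_iu_j$ and $v_iv_j$ with $i<j$;
- all products of $\mu_r$ with a coordinate of $(u,v,w,t)$ that vanishes identically in row r.

This is a nonnegative integer quadratic. Put $U=\sum_i(i+1)u_i$ and $V=\sum_i(i+1)v_i$, and define
$$E'=(V-U)^2-2\mu_5(V-U)+\mu_5\sum_iv_i-(\mu_1+\mu_3)\sum_i(i+1)^2u_i-\mu_2\sum_i(i+1)^2v_i,$$
$$E''=\langle h,w\rangle^2-(1-\mu_1)(h_1^2w_1+h_2^2w_2)+(\mu_4+\mu_5)(w_1+w_2+t)-2t(w_1+w_2).$$
On the zero set of $E_0$, we have $\mu=e_r$ for some r, and these quadratics take the following values.

| r | $E'$ | $E''$ |
|---|---|---|
| 1 | $0$ | $\langle h,w\rangle^2$ |
| 2 | $0$ | $2h_1h_2w_1w_2$ |
| 3 | $0$ | $0$ |
| 4 | $(V-U)^2$ | $(w_1-t)^2$ |
| 5 | $(V-U-1)^2$ if $v\ne0$; $U^2+2U$ if $v=0$ | $(w_2-t)^2$ |

Thus, on the zero set of $E_0$, the integer quadratic $E_1=E'+E''$ is nonnegative and vanishes exactly on Z.

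Finally, let $\Lambda(u)=\sum_ih_2^{i-1}h_1^{m-i}u_i$ and
$$E_2=\Lambda(u)\langle h,w\rangle-h_1\Lambda(v)\,t .$$
This quadratic vanishes on Z. In rows 1 to 3 both terms vanish, and in row 4 they are equal. In row 5 they are equal because $h_2\Lambda(e_i)=h_1\Lambda(e_{i+1})$.

Choose a positive integer $B\le m^{O(m^2)}$ that bounds $|E_1|$ and $|E_2|$ on the cube, and set
$$E=E_2+2BE_1+4B^2E_0 .$$
Then E vanishes on Z. If $E_0\ge1$, then $E\ge4B^2-2B^2-B>0$. If $E_0=0$ and $E_1\ge1$, then $E\ge B>0$. Hence E is nonnegative with zero set Z, and $\|E\|_1\le m^{O(m^2)}$. The monomial $u_1w_1$ occurs only in $E_2$, with coefficient $h_1^m\ge1$. ∎

## References

[1] M. El Gheche, G. Chierchia, and J.-C. Pesquet, "Proximity operators of discrete information divergences," *IEEE Trans. Inf. Theory*, vol. 64, 2018. Extended version: arXiv:1606.09552.

[2] V. Markl, P. J. Haas, M. Kutsch, N. Megiddo, U. Srivastava, and T. M. Tran, "Consistent selectivity estimation via maximum entropy," *VLDB J.*, vol. 16, 2007.

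[3] G.[4] G. Moerkotte, M. Montag, A. Repetti, and G. Steidl, "Proximal operator of quotient functions with application to a feasibility problem in query optimization," *J. Comput. Appl. Math.*, vol. 285, 2015.

[5] P. L. Combettes and C. L. Müller, "Perspective functions: Proximal calculus and applications in high-dimensional statistics," arXiv:1610.01478.

[6] L. M. Briceño-Arias and C. Vivar-Vargas, "Enhanced computation of the proximity operator for perspective functions," arXiv:2305.04999.

[7] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[8] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.

[9] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[10] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.

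[11] G. M. Ziegler, "Lectures on 0/1-polytopes," in *Polytopes: Combinatorics and Computation*, Birkhäuser, 2000.

[12] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *Proc. COLT*, 2019.

[13] V. V. Podolskii, "Perceptrons of large weight," *Probl. Inf. Transm.*, vol. 45, 2009.

[14] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.
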